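# Coins and Teams in Priced and Memory-Limited Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning in the limit, a high enough success probability, or a large enough majority in a team of learners, can be turned into certainty. We show that this fails completely once the learner has to forget. We determine all inclusions between probabilistic and team criteria for iterative learning, for priced learning with a divergent price, for bounded example memory and for sublinear memory. Only the trivial inclusions hold. Every real in $(0,1]$ is the best success probability of some class, all inclusions between teams come from copying and discarding members, and neither coins nor teams make up for a higher price. The proof identifies learning problems with colouring problems for hypergraphs. Furthermore, an iterative learner which succeeds with probability one can outperform every finite team, although it can be derandomised relative to the halting problem. For convergent prices, amplification becomes possible again.

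## 1 Introduction

A learner in Gold's model [10] reads the elements of an unknown language one at a time and has to converge to a grammar for it. The model places no limit on what the learner remembers, and several restrictions have been studied. An iterative learner [16, 24, 25] keeps only its last hypothesis and thus updates its memory finitely often. One may grant it in addition a bounded number of examples [4, 16] or a counter [5], or one may bound the size of the long-term memory [7, 13]. Such restrictions have recently been revisited for language generation [14].

Jain, Ma and Stephan [11] introduced a scale of restrictions by charging $1/(f(x)+1)$ for an update on datum $x$ and demanding that the total charge is finite. Constant $f$ gives iterative learning. If $\sum_x 1/(f(x)+1)$ converges, every datum can be stored and one obtains set-driven learning. If the sum diverges, the learner has to forget.

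A basic question about any model of learning is how much can be gained from tossing coins, or from using a team of which only some members need to succeed [23]. For functions, Pitt [18] showed that success probability $p$ with $1/(n+1)<p\le 1/n$ is equivalent to a team of $n$ learners of which one succeeds; see also [19]. For languages, every probability or team ratio above $2/3$ is equivalent to deterministic learning, while the structure below is intricate [1, 12]. Other criteria have complicated but well-ordered hierarchies [2].

These simulations rest on voting, and voting is problematic when memory is limited. Suppose there are $n$ disjoint infinite columns of numbers. The target consists of a tail of one column and a finite secret, a copy of which is written into every column. A learner which memorises only column $i$ finds the secret, and it makes finitely many updates unless the tail lies in column $i$. So $n-1$ of these $n$ learners succeed. However, a learner which simulates all of them in order to take a vote never stops updating.

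The present work shows that no other method of combination works either. Theorem 9 associates with every finite hypergraph a class whose team learners correspond to multiple colourings and whose probabilistic learners correspond to fractional colourings. Its lower bounds hold even for non-recursive learners. Theorem 12 gives an indexed family which is iteratively learnable with probability one, but not by any finite team. Theorem 13 shows that for iterative learners this last advantage is purely computational.

Theorem 14 is the main result. It lists all inclusions between probabilistic and team criteria for sublinear memory and for divergent prices. The comparison of price functions in [11, Theorems 9 and 11] is the case of a single deterministic learner. Theorem 15 shows that divergence is exactly the condition needed.

The closest earlier results are the following. Meyer [17] found probability hierarchies without a gap below one for learners of indexed families under monotonicity and hypothesis space constraints. Freivalds, Kinber and Smith [8] showed that coins can save memory in function learning. Jain and Sharma [12] separated probability $1/2$ from all teams of ratio $1/2$ for learners with unlimited memory.

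## 2 Notations and Preliminaries

Recursion theoretic notation follows [20]. In particular, $W_i$ is the $i$-th r.e. subset of $\mathbb N$, $K$ is the halting problem and $\langle\cdot,\cdot\rangle$ is a recursive pairing function. A *language* is an r.e. set, and an *indexed family* is a uniformly recursive class of languages. For a finite set $S$, $\mathrm{list}(S)$ is its listing in increasing order. We put $\max(\emptyset)=0$.

A *datum* is a number or the pause symbol $\#$. The *content* of a sequence of data is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$, and $T[t]$ consists of the first $t$ data of $T$. Concatenation is written as juxtaposition.

A *price function* [11] is a recursive $f:\mathbb N\cup\{\#\}\to\mathbb N$. Let $w_f(x)=1/(f(x)+1)$ and $price_f(S)=\sum_{x\in S}w_f(x)$. Call $f$ *divergent* if $price_f(\mathbb N)=\infty$ and *convergent* otherwise. Write $f\preceq g$ if every set of finite $f$-price has finite $g$-price.

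A *hypergraph* $H=(V,E)$ has a nonempty set $V\subseteq\mathbb N$ of vertices and a set $E$ of nonempty finite subsets of $V$, its edges. A set of vertices is *independent* if it contains no edge. See [22] for fractional and multiple colourings.

The following is the standard estimate behind the one-way communication bound for the index problem; compare [15].

**Lemma 1.** *Let $S$ be a uniformly random subset of an $n$-element set $B$, and let $Y$ be a random variable with at most $2^\ell$ values. Let $d(x)$ be the total variation distance between the laws of $Y$ given $x\in S$ and given $x\notin S$. Then $\frac1n\sum_{x\in B}d(x)\le\sqrt{2\ell/n}$.*

**Proof.** The membership bits $S_x$ are independent, so the mutual informations satisfy $\sum_x I(S_x;Y)\le I(S;Y)\le\ell$. Pinsker's inequality [6] gives $I(S_x;Y)\ge d(x)^2/2$. Now apply the Cauchy–Schwarz inequality. □

## 3 Models of Learning

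**Definition 2 (Based on [10, 11, 18]).** The *states* of a learner $\mathbf M$ are binary strings, and each state $s$ determines a hypothesis $hyp(s)\in\mathbb N$. The learner has an initial distribution on states and a partial mapping which assigns to a state $s$ and a datum $x$ a distribution $\mathbf M(s,x)$ of the next state. All these distributions have finite support and rational values. The learner is *deterministic* if they are point masses. Unless stated otherwise, $hyp$ is recursive and the mapping is partial recursive.

A *run* on $T$ is a sequence $s_0,s_1,\ldots$ with $s_0$ drawn from the initial distribution and $s_{t+1}$ drawn from $\mathbf M(s_t,T(t))$. If this distribution is undefined, the run enters an extra state $\bot$ and stays there. The run *updates* at $t$ if $s_{t+1}\ne s_t$.

Thus a state comprises both memory and hypothesis. Coin tosses are lost unless they are recorded in the state, and the text does not depend on them.

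**Definition 3.** A run on $T$ which avoids $\bot$ is

(a) **It**-*admissible* if it updates finitely often;

(b) $\mathbf{Priced}_f$-*admissible* if its *cost*, the sum of $w_f(T(t))$ over all $t$ at which it updates, is finite;

(c) **Sub**-*admissible* if $|s_t|=o\big(t+\max(\mathrm{content}(T[t]))\big)$;

(d) *correct* if $hyp(s_t)$ converges to an index for $\mathrm{content}(T)$.

For a constraint $\mathbf X$ from (a)–(c), a run is $\mathbf X$-*successful* if it is correct and $\mathbf X$-admissible.

Admissibility is not affected by removing a finite initial part of the text and the run. The constraint **It** coincides with $\mathbf{Priced}_f$ for constant $f$, and it implies all the other constraints.

**Definition 4 (Based on [18, 19, 23]).** A *quota* is a symbol $\langle p\rangle$ with $0<p\le1$ or a symbol $[m,n]$ with $1\le m\le n$.

(a) $\mathcal L\in\langle p\rangle\mathbf{XEx}$ if some learner is $\mathbf X$-successful with probability at least $p$ on every text for a member of $\mathcal L$.

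(b) $\mathcal L\in[m,n]\mathbf{XEx}$ if there are $n$ deterministic learners such that, on every text for a member of $\mathcal L$, at least $m$ of them are $\mathbf X$-successful.

The prefix $[1,1]$ is omitted. Padding the state into the hypothesis shows that **ItEx** is the usual iterative criterion, and likewise for every quota. One may also require in (b) that the same $m$ members succeed on all texts for a language. All results remain true in that case, since the teams constructed below meet this requirement and the simulations preserve it.

Consider an iterative learner equipped with a bounded number of stored examples [16], a counter [5], or both. On a correct run its states have length $O(\log(t+\max(\mathrm{content}(T[t]))))$. So for each quota these models lie between **It** and **Sub**.

**Definition 5.** For quotas $\alpha,\beta$, write $\alpha\sqsubseteq\beta$ in exactly the following cases:

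(a) $\alpha=\langle p\rangle$, $\beta=\langle q\rangle$ and $q\le p$;

(b) $\alpha=[m,n]$, $\beta=\langle q\rangle$ and $q\le m/n$;

(c) $\alpha=[m,n]$, $\beta=[a,b]$ and $a\le\max\{m\lfloor b/n\rfloor,\ b-(n-m)\lceil b/n\rceil\}$.

In particular, $\langle p\rangle\sqsubseteq[a,b]$ never holds.

**Proposition 6.** *If $\alpha\sqsubseteq\beta$, then $\alpha\mathbf{XEx}\subseteq\beta\mathbf{XEx}$ for each of the above models $\mathbf X$.*

**Proof.** Case (a) is immediate. In case (b), follow a member of the team chosen uniformly at random. In case (c), fill the $b$ places with $\lfloor b/n\rfloor$ or $\lceil b/n\rceil$ copies of each member. □

## 4 Forgetting and Colouring

Call $\mathbf X$ *forgetful* if it is **Sub**, or $\mathbf{Priced}_g$ with $g$ divergent. This includes **It**. In this section and in Theorem 12, a forgetful $\mathbf X$ is fixed, and "admissible" and "successful" refer to $\mathbf X$.

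Fix a recursive sequence of nonempty finite sets $B_0,B_1,\ldots$, called *blocks*, with $\max(B_i)<\min(B_{i+1})$. For **Sub** take $B_i=\{2^i,\ldots,2^{i+1}-1\}$. For $\mathbf{Priced}_g$ take any such sequence with $price_g(B_i)\ge1$ for all $i$; one exists by divergence.

The *column* $C_v$ is $\bigcup_jB_{\langle v+1,j\rangle}$. The numbers $\min(B_{\langle0,\langle c,j\rangle\rangle})$ are the *markers* with *label* $c$. Labels code finite objects, so every finite object is the label of arbitrarily large markers.

Let $H$ be a hypergraph. Two sets are *apart* if there is an edge $e$ such that their symmetric difference meets $C_v$ for every $v\in e$. A *table* is a finite nonempty family of finite sets which are pairwise apart. By definition,

$(*)$ if $I$ is independent, two members of a table which agree on all columns $C_u$ with $u\notin I$ are equal.

For finite $H$, let $\mathcal L_H$ be the indexed family of all languages
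$$D\cup\{z\}\cup\{x\in C_v:x>z\},$$
where $v\in V$, $\mathcal D$ is a table, $D\in\mathcal D$, and $z>\max(\bigcup\mathcal D)$ is a marker with label $(v,\mathcal D)$. Call $v$ the *type* of the language.

For the lower bounds, fix learners $\mathbf N_1,\ldots,\mathbf N_b$ which need not be recursive. Regard their state sets, each with its own $\bot$, as disjoint. Let $\mu$ be the sum of their initial distributions.

A *random sequence* is a finitely supported distribution on finite sequences which all have the same content. When random sequences are concatenated, they are drawn independently. Let $P_\rho(s,s')$ be the probability of passing from $s$ to $s'$ while reading $\rho$. For a finitely supported measure $\lambda$ on states, let $\|\lambda\|$ be its total mass and let $(\lambda P_\rho)(s')=\sum_s\lambda(s)P_\rho(s,s')$. We write $\Pr_\lambda$ for the measure obtained by starting in each state $s$ with weight $\lambda(s)$.

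An *ensemble* is a nonempty list $\Sigma=(\pi_1,\ldots,\pi_J)$ of random sequences whose contents are pairwise apart. Put
$$\lambda_\Sigma(s)=\frac1J\max_{j\le J}\ (\mu P_{\pi_j})(s).$$
For one learner, $\|\lambda_\Sigma\|$ is the best probability of guessing a uniformly chosen $j$ from the state reached on $\pi_j$. Call $\Sigma$ *$\varepsilon$-minimal* if $\|\lambda_\Sigma\|$ is within $\varepsilon$ of the infimum over all ensembles. Such ensembles exist for every $\varepsilon>0$. A sequence lies *above* $\Sigma$ if its numbers exceed all numbers occurring in $\Sigma$.

Intuitively, the next lemma says that nothing more can be hidden from the runs which still know $j$, and that only these runs can be correct.

**Lemma 7.** *Let $H$ be any hypergraph, let $\Sigma$ be $\varepsilon$-minimal and let $\lambda=\lambda_\Sigma$.*

(a) *If $\rho,\rho'$ are random sequences above $\Sigma$ whose contents are apart, then $\|\min(\lambda P_\rho,\lambda P_{\rho'})\|\le2\varepsilon$.*

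(b) *Choose $j$ uniformly and present $\pi_j$ to the learners. Continue with a random experiment which, for each learner, depends on the past only through its current state and includes a run on an infinite sequence $T$ above $\Sigma$. Then every event $A$ of the continuation satisfies*
$$\sum_{k\le b}\Pr[\mathbf N_k\text{ is correct on }\pi_jT\text{ and }A\text{ holds for }\mathbf N_k]\le{\Pr}_\lambda[A].$$

**Proof.** (a) The $2J$ random sequences $\pi_j\rho$ and $\pi_j\rho'$ form an ensemble $\Sigma'$. As $\mu P_{\pi_j}\le J\lambda$, we have $\lambda_{\Sigma'}\le\frac12\max(\lambda P_\rho,\lambda P_{\rho'})$. Hence
$$\|\lambda\|-\varepsilon\le\|\lambda_{\Sigma'}\|\le\|\lambda\|-\tfrac12\|\min(\lambda P_\rho,\lambda P_{\rho'})\|.$$

(b) Let $A_j$ be the event that $A$ holds and the hypotheses on $T$ converge to an index for $\mathrm{content}(\pi_j)\cup\mathrm{content}(T)$. These sets differ for different $j$, so the $A_j$ are disjoint. The left side equals $\frac1J\sum_j\Pr_{\mu P_{\pi_j}}[A_j]$, which is at most $\sum_j\Pr_\lambda[A_j]\le\Pr_\lambda[A]$. □

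The second lemma finds, in any column, a number whose presence leaves almost no trace on admissible runs.

**Lemma 8.** *Let $\lambda$ be a finitely supported measure on states, $v\in\mathbb N$, $z$ a marker and $\varepsilon>0$. There are random sequences $\rho,\rho'$ and a random infinite sequence $T$, independent of $\rho$, with the following properties.*

(i) *$\rho T$ is always a text for $\{z\}\cup\{x\in C_v:x>z\}$, and $\mathrm{content}(\rho')$ arises from $\mathrm{content}(\rho)$ by removing one element of $C_v$.*

(ii) *Let $\Gamma=\min(P_\rho,P_{\rho'})$, taken entrywise, and let $a(s')$ be the probability that the run from $s'$ on $T$ is admissible. Then*
$$\sum_{s,s'}\lambda(s)\,(P_\rho-\Gamma)(s,s')\,a(s')\le\varepsilon.$$

**Proof.** *Case 1: $\mathbf X=\mathbf{Priced}_g$.* Consider the increasing text $z,y_0,y_1,\ldots$ for the language in (i). Choose $c$ such that the admissible runs of cost above $c$ have $\Pr_\lambda$-measure at most $\varepsilon/2$. We have
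$$\sum_iw_g(y_i)\,{\Pr}_\lambda[\text{the cost is at most }c\text{ and the run updates on }y_i]\le c\|\lambda\|,$$
whereas $\sum_iw_g(y_i)=\infty$. So for some $i$, the admissible runs which update on $y_i$ have measure at most $\varepsilon$.

Let $\rho=zy_0\cdots y_i$, $\rho'=zy_0\cdots y_{i-1}$ and $T=y_{i+1}y_{i+2}\cdots$. Then $\Gamma(s,s')\ge P_{\rho'}(s,s')P_{y_i}(s',s')$, which is the probability of passing from $s$ to $s'$ on $\rho$ without updating on $y_i$. This gives (ii).

*Case 2: $\mathbf X=\mathbf{Sub}$.* Choose $\delta>0$ with $\|\lambda\|\sqrt{2\delta}<\varepsilon/2$. Let $A_0,A_1,\ldots$ be the blocks of $C_v$ above $z$ in increasing order, and let $n_i=|A_i|$. We choose $x_i\in A_i$ by induction. Given $x_i$, the random sequence $\theta_i$ has two parts. It first lists a uniformly random subset of $A_i$ containing $x_i$, and then lists $A_i-\{x_i\}$. Define $\theta'_i$ likewise, using a subset not containing $x_i$. The contents of $\theta_i$ and $\theta_i'$ are $A_i$ and $A_i-\{x_i\}$.

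To choose $x_i$, let $\lambda_i=\lambda P_{z\theta_0\cdots\theta_{i-1}}$. Call a state *short* if it is a string of length at most $\delta n_i$. Starting from a state $s$, read $\mathrm{list}(S)$ for a uniformly random $S\subseteq A_i$. Let $Y$ be the state reached if it is short, and a fixed extra symbol otherwise. Then $Y$ has at most $2^{\delta n_i+1}$ values. Let $d_s(x)$ be the corresponding distance from Lemma 1. By that lemma and averaging, we can choose $x_i$ with
$$\sum_s\lambda_i(s)\,d_s(x_i)\le\|\lambda\|\sqrt{2\delta+2/n_i}.\tag{1}$$

Consider the random text $z\theta_0\theta_1\cdots$. After the first part of $\theta_i$, both the time and the largest datum are $O(n_i)$. So every admissible run is in a short state at this point for all but finitely many $i$. Fix $i$ so large that the admissible runs which are not short at this point have measure at most $\varepsilon/2$, and that the right side of (1) is at most $\varepsilon/2$. Put
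$$\rho=z\theta_0\cdots\theta_i,\qquad\rho'=z\theta_0\cdots\theta_{i-1}\theta'_i,\qquad T=\theta_{i+1}\theta_{i+2}\cdots.$$

Let $R,R'$ be the transition matrices of the first parts of $\theta_i,\theta'_i$. Then
$$\Gamma\ge P_{z\theta_0\cdots\theta_{i-1}}\cdot\min(R,R')\cdot P_{\mathrm{list}(A_i-\{x_i\})}.$$
Hence the sum in (ii) is at most the admissible mass passing through $R-\min(R,R')$. The part passing into short states is at most the left side of (1), and thus at most $\varepsilon/2$. The admissible part passing into other states is at most $\varepsilon/2$ by the choice of $i$. □

**Theorem 9.** *Let $\mathbf X$ be forgetful, $H$ a finite hypergraph and $\alpha$ a quota. The following are equivalent.*

(i) *$\mathcal L_H\in\alpha\mathbf{ItEx}$.*

(ii) *$\mathcal L_H\in\alpha\mathbf{XEx}$ when non-recursive learners are permitted.*

(iii) *If $\alpha=\langle p\rangle$: some random independent set contains each vertex with probability at least $p$. If $\alpha=[a,b]$: there are independent sets $I_1,\ldots,I_b$ such that each vertex lies in at least $a$ of them.*

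**Proof.** (i) ⇒ (ii) is clear.

(iii) ⇒ (i). For an independent set $I$, let $\mathbf M_I$ collect in a set $F$ all markers and all data from columns $C_u$ with $u\notin I$. It takes the largest marker $z\in F$ and reads its label $(v,\mathcal D)$. It then selects the first $D\in\mathcal D$ which agrees with $\{x\in F:x<z\}$ on all columns $C_u$ with $u\notin I$, and conjectures a canonical index for $D\cup\{z\}\cup\{x\in C_v:x>z\}$. If any step is impossible, it conjectures $0$.

By $(*)$, $\mathbf M_I$ is correct on all texts for members of $\mathcal L_H$. It updates finitely often if the type of the language is in $I$. So for $\alpha=[a,b]$ take the team $\mathbf M_{I_1},\ldots,\mathbf M_{I_b}$. For $\alpha=\langle p\rangle$ draw $I$ at the start. Its distribution can be taken rational, since the best $p$ is the optimum of a rational linear program.

(ii) ⇒ (iii). Let $\mathbf N_1,\ldots,\mathbf N_b$ be the given learners, with $b=1$ if $\alpha=\langle p\rangle$. For ease of notation let $V=\{1,\ldots,n\}$. Take an $\varepsilon$-minimal ensemble $\Sigma=(\pi_1,\ldots,\pi_J)$ and let $\lambda=\lambda_\Sigma$.

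For $v=1,\ldots,n$ in turn, let $\mathcal D_v$ be the table formed by the contents of $\pi_j\rho_1\cdots\rho_{v-1}$, $j\le J$. Choose a marker $z_v>\max(\bigcup\mathcal D_v)$ with label $(v,\mathcal D_v)$. Apply Lemma 8 to $\lambda P_{\rho_1\cdots\rho_{v-1}}$, $v$, $z_v$ and $\varepsilon$ to obtain $\rho_v,\rho'_v,T_v,\Gamma_v$.

Now draw $j$ uniformly, and draw $\pi_j$, all $\rho_v$ and all $T_v$ independently. Each
$$U_v=\pi_j\rho_1\cdots\rho_vT_v$$
is a text for a member of $\mathcal L_H$. Run each $\mathbf N_k$ on $\pi_j\rho_1\cdots\rho_n$, and let $s_0,s_1,\ldots,s_n$ be its states after $\pi_j,\rho_1,\ldots,\rho_n$. From each $s_v$ branch off a run on $T_v$. This yields a run of $\mathbf N_k$ on $U_v$. Finally, using fresh randomness, put $v$ into a set $I_k$ with probability
$$\Gamma_v(s_{v-1},s_v)\,/\,P_{\rho_v}(s_{v-1},s_v).$$

For each learner, the experiment after $\pi_j$ depends on the past only through $s_0$. Write $I$ for the set it produces. By Lemma 8(ii),
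$${\Pr}_\lambda[v\notin I\text{ and the run on }T_v\text{ is admissible}]\le\varepsilon.\tag{2}$$

Let $e$ be an edge. Then $\Pr_\lambda[e\subseteq I]=\|\lambda R_1\cdots R_n\|$, where $R_v=\Gamma_v$ for $v\in e$ and $R_v=P_{\rho_v}$ otherwise. Let $\rho=\rho_1\cdots\rho_n$, and obtain $\rho'$ by replacing $\rho_v$ with $\rho'_v$ for all $v\in e$. The measure $\lambda R_1\cdots R_n$ lies below both $\lambda P_\rho$ and $\lambda P_{\rho'}$. The $\rho_v$ have disjoint contents, so the contents of $\rho$ and $\rho'$ are apart. Lemma 7(a) gives
$${\Pr}_\lambda[e\subseteq I]\le2\varepsilon.\tag{3}$$

Let $\eta=n(1+2|E|)\varepsilon$. Applying Lemma 7(b) for each $v$ to the events in (2) and (3), we find that with probability at least $1-\eta$ the following holds for all $k$ and $v$:

> if $\mathbf N_k$ is successful on $U_v$, then $v\in I_k$ and $I_k$ is independent.

This remains true after replacing each non-independent $I_k$ by $\emptyset$.

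If $\alpha=[a,b]$, at least $a$ members succeed on every $U_v$. So for $\eta<1$ some outcome satisfies (iii). If $\alpha=\langle p\rangle$, the random independent set $I_1$ contains each vertex with probability at least $p-\eta$. Now (iii) follows by compactness as $\varepsilon\to0$. □

Thus the best success probability for $\mathcal L_H$ is the reciprocal of the fractional chromatic number of $H$. The least $b$ with $\mathcal L_H\in[1,b]\mathbf{XEx}$ is the chromatic number. The obstacle is memory alone, since $\mathbf M_\emptyset$ is always correct.

Let $H_{m,n}$ have the $m$-element subsets of $\{1,\ldots,n\}$ as vertices, and the nonempty families with empty intersection as edges. Code the vertices so that different pairs $(m,n)$ use disjoint sets of numbers.

**Corollary 10.** *$\mathcal L_{H_{m,n}}\in[m,n]\mathbf{ItEx}$. If $\mathcal L_{H_{m,n}}\in\beta\mathbf{XEx}$, even by non-recursive learners, then $[m,n]\sqsubseteq\beta$.*

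**Proof.** The independent sets are the subsets of the $n$ *stars* $\{v:i\in v\}$. Each vertex lies in $m$ stars, which gives the first statement.

For the second, apply Theorem 9 and enlarge each independent set to a star. Let $v$ consist of the $m$ indices whose stars are used least. If $\beta=\langle q\rangle$, then $v$ is covered with probability at most $m/n$, so $q\le m/n$.

If $\beta=[a,b]$, let $b_1\le\cdots\le b_n$ be the multiplicities of the stars. Then $a\le b_1+\cdots+b_m$. If $b_m\le\lfloor b/n\rfloor$, this sum is at most $m\lfloor b/n\rfloor$. Otherwise each of $b_{m+1},\ldots,b_n$ is at least $\lceil b/n\rceil$, and the sum is at most $b-(n-m)\lceil b/n\rceil$. □

**Corollary 11.** *For every real $r\in(0,1]$, some class in $\langle r\rangle\mathbf{ItEx}$ lies in no $\langle q\rangle\mathbf{XEx}$ with $q>r$ and, if $r<1$, in no $[1,b]\mathbf{XEx}$. The negative statements hold for non-recursive learners.*

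**Proof.** Take the union of all $\mathcal L_{H_{m,n}}$ with $m/n\ge r$. The negative statements follow from Corollary 10; for the second, choose $n-m\ge b$.

The learner acts like $\mathbf M_I$ but builds $I$ during the run. When it first meets a column of some $H_{m,n}$, it adds a uniformly chosen star of that hypergraph to $I$. Each language meets finitely many columns, and the type of a language in $\mathcal L_{H_{m,n}}$ enters $I$ with probability $m/n$. □

## 5 Learning with Probability One

A class $\mathcal L_H$ is learnable with probability one only if $H$ has no edges. Separating probability one from determinism therefore needs a further idea. The learner below gives up columns gradually along a random path, while a recursive team is led along paths which defeat it.

**Theorem 12.** *For every forgetful $\mathbf X$, some indexed family in $\langle1\rangle\mathbf{ItEx}$ lies in no $[1,b]\mathbf{XEx}$.*

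**Proof.** Identify binary strings with numbers. A *bar* is a finite set of strings containing a prefix of every infinite binary sequence. Use the hypergraph whose vertices are all strings and whose edges are the bars.

Let $z$ be a marker with label $(c,Q,\mathcal D)$. Here $\mathcal D$ is a table with $\max(\bigcup\mathcal D)<z$, $c$ is an index of a partial recursive deterministic transition mapping, and $Q$ is a finite set of states. States may carry a tag naming a member of a team. Write $q\cdot\tau$ for the state reached from $q$ on $\tau$.

The following procedure enumerates a set $Z_z$. It maintains a sequence $\tau$, initially $z$. For each $R\subseteq Q$ it maintains a number $d_R$, initially $0$, and a set $A_R$ of strings of length at most $d_R$, initially empty. It visits the sets $R$ cyclically.

*Visit to $R$.*

1. If $A_R$ is a bar, append $\#$ to $\tau$ and end the visit.
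2. Let $u$ be the lexicographically least string of length $d_R$ with no prefix in $A_R$. Let $B$ be the first block of $C_u$ above $\mathrm{content}(\tau)$ and above the number of computation steps used before this visit. Enumerate $B$ into $Z_z$.
3. Define a sequence $\theta$ with content $B$ as follows.
   - For $\mathbf X=\mathbf{Priced}_g$, let $\theta=\mathrm{list}(B)$, and compute the runs on $\theta$ from $q\cdot\tau$ for all $q\in R$. If some $x\in B$ causes no update in any of them, declare a *collision* and let $\theta'=\mathrm{list}(B-\{x\})$.
   - For $\mathbf X=\mathbf{Sub}$, compute the tuple $(q\cdot\tau\,\mathrm{list}(S))_{q\in R}$ for every $S\subseteq B$. If two different sets give the same tuple, name them $S,S'$ so that there is an $x\in S-S'$. Declare a *collision*, and let $\theta=\mathrm{list}(S)\,\mathrm{list}(B-\{x\})$ and $\theta'=\mathrm{list}(S')\,\mathrm{list}(B-\{x\})$. Otherwise take an $S$ whose tuple contains a longest state, and let $\theta=\mathrm{list}(S)\,\mathrm{list}(B)$.
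4. Append $\theta$ to $\tau$. After a collision, add $u$ to $A_R$. Otherwise increase $d_R$ by one.

*End of visit.*

If a computation in step 3 diverges, $Z_z$ is finite. By the choice of $B$ in step 2, the sets $Z_z$ are uniformly recursive. Let $\mathcal L$ be the indexed family of all sets $D\cup\{z\}\cup Z_z$ with $z$ as above and $D\in\mathcal D$.

*Claim.* $\mathcal L\in\langle1\rangle\mathbf{ItEx}$.

The learner keeps a finite set $F$ and a string $\gamma$, both initially empty. Suppose it reads a number $x\notin F$ which is a marker, or which lies in a column $C_u$ with $u$ and $\gamma$ comparable in the prefix order. Then it adds $x$ to $F$ and appends a fair random bit to $\gamma$. It ignores all other data.

Let $I$ be the set of strings incomparable with $\gamma$. This set contains no bar, and the columns outside $I$ have been recorded from the start. The learner selects $z$ and $D$ as $\mathbf M_I$ does and conjectures $D\cup\{z\}\cup Z_z$. By $(*)$, every run on a text for a member of $\mathcal L$ is correct.

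Fix such a text, with largest marker $z$. For a fixed $R$, let $u_0,u_1,\ldots$ be the strings chosen in step 2. They are pairwise distinct. The sequence $u_i000\cdots$ is the lexicographically least infinite sequence with no prefix in the current $A_R$, so these sequences are non-decreasing in $i$. If there are infinitely many of them, they converge to a limit $\xi_R$.

A run with infinitely many updates stores infinitely many elements enumerated for one $R$. Then arbitrarily long strings $u_i$ are comparable with arbitrarily long prefixes of its sequence of coin tosses. Hence this sequence is $\xi_R$. There are finitely many $R$, so this has probability zero.

*Claim.* $\mathcal L\notin[1,b]\mathbf{XEx}$.

Let $\mathbf N_1,\ldots,\mathbf N_b$ be deterministic learners, and let $c$ be an index for the union of their transition mappings. Take an $\varepsilon$-minimal ensemble $\Sigma=(\pi_1,\ldots,\pi_J)$ with $\varepsilon<1/2$. Let $\lambda=\lambda_\Sigma$, with finite support $Q_0$.

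Choose a finite sequence $\tau_0$ above $\Sigma$ which sends as many states of $Q_0$ to $\bot$ as possible. Let $Q$ consist of the states $q\cdot\tau_0\ne\bot$ with $q\in Q_0$. Let $\mathcal D$ consist of the contents of the $\pi_j\tau_0$, and take a marker $z>\max(\bigcup\mathcal D)$ with label $(c,Q,\mathcal D)$. By the choice of $\tau_0$, no computation in step 3 diverges. So the sequences $\tau$ converge to a text $T$ for $\{z\}\cup Z_z$.

Let $R$ be the set of $q\in Q$ whose run on $T$ is admissible. Consider a visit to $R$ which increases $d_R$.

- In the priced case, each $x\in B$ causes an update for some $q\in R$. So some $q\in R$ pays at least $1/|Q|$ during this visit.
- In the case of **Sub**, there are $2^{|B|}$ different tuples. So some $q\in R$ reaches a state of length at least $|B|/|Q|-1$. The time and the largest datum are then $O(|B|)$, since block sizes at least double and at most $2^{|Q|}$ pauses separate consecutive blocks.

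By admissibility, $d_R$ increases only finitely often. Each collision adds a new string of length $d_R$ to $A_R$, so $A_R$ eventually becomes a bar.

Take $\tau$ at this moment, and obtain $\tau'$ by replacing $\theta$ with $\theta'$ at every collision of $R$. By induction over the visits, $q\cdot\tau=q\cdot\tau'$ for all $q\in R$. The contents of $\tau_0\tau$ and $\tau_0\tau'$ differ in every column $C_u$ with $u\in A_R$, so they are apart. Lemma 7(a) yields
$$\lambda(\{q\in Q_0:q\cdot\tau_0\in R\})\le2\varepsilon.$$
By Lemma 7(b), the expected number of members successful on $\pi_j\tau_0T$ is at most $2\varepsilon<1$. Hence all members fail on some text for a language in $\mathcal L$. □

The proof used the programs of the team. For iterative learners this cannot be avoided.

**Theorem 13.** *Every class in $\langle1\rangle\mathbf{ItEx}$ has a deterministic $K$-recursive iterative learner. For non-recursive iterative learners, probability one and determinism are equivalent.*

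**Proof.** Let $\mathbf M$ learn $\mathcal L$ iteratively with probability one. Using $K$, let it keep its state wherever it is undefined. This does not affect texts for members of $\mathcal L$. Say that a state *ignores* a set if it is kept with probability one on $\#$ and on every element of the set. For finite $Y$, whether a state ignores $W_i-Y$ is a $\Pi^0_1$ question.

The deterministic learner $\mathbf N$ keeps four objects:

- a finite set $F$ of recorded numbers;
- a sequence $\sigma$, its simulated input for $\mathbf M$;
- a set $G$ of runs of $\mathbf M$ on $\sigma$, each of positive probability;
- a description of a set $S$, a finite union of sets of the form $W_i-Y$.

Initially $F,\sigma,S$ are empty, $G$ consists of the possible initial states, and $\mathbf N$ is *open*.

On a datum read while open, $\mathbf N$ adds it to $F$ if it is a number, appends $\mathrm{list}(F)\#$ to $\sigma$, and extends the runs in $G$ in all possible ways. A pair $(i,Y)$ now *qualifies* if $i\le|\sigma|$, $Y\subseteq S\cap\{0,\ldots,|\sigma|\}$, $F\subseteq W_i$, and the runs in $G$ whose last state does not ignore $W_i-Y$ have total probability at most $2^{-i-2}$. Probabilities are never renormalised.

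If some pair qualifies, $\mathbf N$ takes one with least $i$. It deletes these runs from $G$, adds $W_i-Y$ to $S$ and begins a *closed period*. During this period it conjectures the last hypothesis of the first run in $G$, and treats data as follows.

- It skips $\#$ and the elements of $W_i-Y$.
- It adds elements of $W_i\cap Y$ to $F$.
- On a number outside $W_i$, it adds the number to $F$ and becomes open.

Each $i$ is used at most once, since $F\not\subseteq W_i$ after its period. So the deleted runs have total probability at most $1/2$, and $G$ is never empty.

Suppose a closed period for $(i,Y)$ began when $\sigma$ had length $t$. One may insert finitely many elements of $W_i-Y$ into $\sigma$ at position $t$. Every undeleted run extends to the longer sequence by repeating a state, and keeps its probability. Call this an *insertion*.

Fix a text for $L\in\mathcal L$.

*Case 1: Some closed period, for $(i,Y)$, never ends.* Then $\mathbf N$ updates finitely often. Insert into the final $\sigma$ the numbers skipped during the earlier periods. Also insert the elements of $L\cap Y$. This is possible because each of them belongs to the set added to $S$ in an earlier period. Continue with a text for $L\cap(W_i-Y)$. The result is a text for $L$.

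On this text, the first run in $G$ extends to a run of positive probability which stays in its last state forever. As $\mathbf M$ succeeds with probability one, the hypothesis of this state is correct. So $\mathbf N$ is successful.

*Case 2: $\mathbf N$ is open at infinitely many steps.* We derive a contradiction. Let $F_\infty,\sigma_\infty,S_\infty$ be the limits, and let $G_\infty$ be the set of infinite runs on $\sigma_\infty$ which are never deleted. Inserting the finitely many skipped numbers of each period turns $\sigma_\infty$ into a text for $L$. Hence almost every run in $G_\infty$ has a final state.

Every element of $F_\infty\cup\{\#\}$ occurs infinitely often in $\sigma_\infty$, so almost surely this final state ignores $F_\infty$. As the run is never deleted, the final state also ignores all numbers skipped in periods which begin after the last update. So it ignores $L-Y_n$ for some $n$, where $Y_n=S_\infty\cap\{0,\ldots,n\}$.

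Let $W_i=L$. Choose $n$ such that, up to probability $2^{-i-3}$, all runs in $G_\infty$ are constant from time $n$ on and have a final state ignoring $L-Y_n$. At every sufficiently late open step, we have $|\sigma|\ge\max\{i,n\}$ and $Y_n\subseteq S$, and the probability of $G$ exceeds that of $G_\infty$ by at most $2^{-i-3}$. So $(i,Y_n)$ qualifies at each such step. Then indices up to $i$ are used infinitely often, a contradiction.

The learner $\mathbf N$ is $K$-recursive. For non-recursive $\mathbf M$, the same construction gives a non-recursive deterministic learner. □

## 6 The Complete Inclusion Structure

The preceding results combine into the main theorem. Part (b) says that the price and the quota cannot be traded against each other.

**Theorem 14.** *Let $\alpha,\beta$ be quotas.*

(a) *$\alpha\mathbf{ItEx}\subseteq\beta\mathbf{SubEx}$ iff $\alpha\sqsubseteq\beta$. Hence $\alpha\mathbf{XEx}\subseteq\beta\mathbf{XEx}$ iff $\alpha\sqsubseteq\beta$, whenever $\mathbf X$ is $\mathbf{It}$, $\mathbf{Sub}$, or iterative learning with a bounded example memory or a counter.*

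(b) *Let $f,g$ be price functions with $g$ divergent. Then*
$$\alpha\mathbf{Priced}_f\mathbf{Ex}\subseteq\beta\mathbf{Priced}_g\mathbf{Ex}\quad\text{iff}\quad\alpha\sqsubseteq\beta\text{ and }f\preceq g.$$

**Proof.** Suppose $\alpha\not\sqsubseteq\beta$. Then $\alpha\mathbf{ItEx}\not\subseteq\beta\mathbf{XEx}$ for every forgetful $\mathbf X$:

- If $\alpha=[m,n]$, use Corollary 10.
- If $\alpha=\langle p\rangle$ and $\beta=\langle q\rangle$, use Corollary 10 with $p\le m/n<q$.
- If $\alpha=\langle p\rangle$ and $\beta=[a,b]$, use Theorem 12.

With Proposition 6, this proves (a) and the necessity of $\alpha\sqsubseteq\beta$ in (b).

The comparison of the prices adapts [11, Theorems 9 and 11]. For $c\in\mathbb N$, consider the recursive set $X_c=\{x\in\mathbb N:w_g(x)>c\,w_f(x)\}$.

*Case 1: Some $X_c$ has finite $g$-price.* Then $f\preceq g$, since $price_g(S)\le price_g(X_c)+c\cdot price_f(S)$.

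Given a learner $\mathbf M$, let $\mathbf M'$ store the elements of $X_c$ it has seen and simulate $\mathbf M$, replacing repeated occurrences of these elements by $\#$. The modified text has the same content and does not depend on the coins. A run of $\mathbf M$ with finite $f$-cost $r$ updates on $\#$ only a finite number $k$ of times. The corresponding run of $\mathbf M'$ has $g$-cost at most $price_g(X_c)+k+cr$. So $\alpha\mathbf{Priced}_f\mathbf{Ex}\subseteq\alpha\mathbf{Priced}_g\mathbf{Ex}$, and Proposition 6 gives the inclusion in (b) whenever $\alpha\sqsubseteq\beta$.

*Case 2: Every $X_c$ has infinite $g$-price.* Choose successive blocks $B_i\subseteq X_{2^i}$ effectively, with $1\le price_g(B_i)\le2$. Then $price_f(B_i)\le2^{1-i}$, so the union of the blocks witnesses $f\not\preceq g$.

Use these blocks, and let $H$ have one vertex $v$ and the edge $\{v\}$. The learner $\mathbf M_\emptyset$ updates only on elements of the blocks, and at most once on each. So $\mathcal L_H\in\mathbf{Priced}_f\mathbf{Ex}\subseteq\alpha\mathbf{Priced}_f\mathbf{Ex}$. The only independent set is empty, so Theorem 9 gives $\mathcal L_H\notin\beta\mathbf{Priced}_g\mathbf{Ex}$. □

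Every non-inclusion in Theorem 14 is witnessed by an indexed family.

Part (a) is sharp in the memory bound. Every class learnable with unlimited memory has a learner using only the content and length of its input [9, 21], and these fit into $O(t+\max(\mathrm{content}(T[t])))$ bits. So if $o$ is replaced by $O$ in Definition 3(c), every probability above $2/3$ is equivalent to determinism [1, 12].

## 7 Convergent Prices and Set-Drivenness

Part (b) of Theorem 14 is sharp as well. A deterministic learner is *set-driven* if its hypothesis depends only on the content of its input. Such a learner can use this content as its state, and then obeys every convergent price [11]. The next proof extends that of [11, Theorem 15], with a category version of the locking sequence argument of Blum and Blum [3].

**Theorem 15.** *For every price function $g$ and $p>4/5$, each class in $\langle p\rangle\mathbf{Priced}_g\mathbf{Ex}$ has a set-driven learner. Hence $\langle p\rangle\mathbf{Priced}_g\mathbf{Ex}=\mathbf{Priced}_g\mathbf{Ex}$ if $g$ is convergent.*

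**Proof.** Let $\mathbf M$ learn $\mathcal L$ with probability at least $p$. Assume $p$ is rational, and fix a rational $\varepsilon>0$ with $6\varepsilon<5p-4$.

On a stretch of input, a run is *restless* if it changes its hypothesis or pays more than $1$ before any entry into $\bot$. It is *calm* if it avoids $\bot$ and is not restless.

A *certificate* is a pair $(\sigma,G)$, where $G$ is a set of runs on the finite sequence $\sigma$ which avoid $\bot$ and have total probability at least $p-2\varepsilon$. A finite sequence $\tau$ *refutes* it if, with probability above $\varepsilon$, the run on $\sigma\tau$ extends a member of $G$ and is restless on $\tau$. Certificates and refutations can be enumerated. A certificate is *valid for $L$* if $\mathrm{content}(\sigma)\subseteq L$ and no sequence over $L\cup\{\#\}$ refutes it.

Let $maj(G)$ be an index for the set of numbers enumerated by a weighted majority of the last hypotheses of the runs in $G$. By the choice of $\varepsilon$,

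$(**)$ $maj(G)$ is an index for $L$ if the runs in $G$ whose last hypothesis is not an index for $L$ have probability at most $2(1-p)+2\varepsilon$.

For a certificate valid for $L\in\mathcal L$, this probability is at most $1-p+\varepsilon$. Indeed, on a text for $L$ extending $\sigma$, every continuation of such a run is restless or unsuccessful.

*Claim.* Every $L\in\mathcal L$ has a valid certificate.

Let $T$ be a text for $L$. For large $t$, the event of success is approximated within $\varepsilon/2$ by a set $G$ of runs on $T[t]$ avoiding $\bot$. Also for large $t$, the successful runs which are not calm after $t$ have probability at most $\varepsilon/2$. So $G$ has probability at least $p-\varepsilon$, and on each further initial stretch of $T$ its non-calm continuations have probability at most $\varepsilon$.

For fixed $(\sigma,G)$, the texts for $L$ which extend $\sigma$ and have this property form a closed set. Countably many such sets cover the Polish space of texts for $L$. By Baire's theorem, one of them contains all texts for $L$ extending some $\sigma'$, where $\sigma'$ extends $\sigma$ and has content in $L$. Then $\sigma'$, together with the calm continuations of $G$ to $\sigma'$, is a valid certificate. This proves the claim.

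Next we describe a test of a certificate $(\sigma,G)$ on a finite set $D$, where $\mathrm{content}(\sigma)\subseteq D\subseteq L$ for some $L\in\mathcal L$. Continue $\sigma$ by repeating $\mathrm{list}(D)\#$ forever. A finite run on this text which has read $\sigma$ and avoids $\bot$ is *settled* if it is restless after $\sigma$, or if its last state is kept with probability one on all of $D\cup\{\#\}$.

The run avoids $\bot$ forever with probability at least $p$, since every initial segment extends to a text for $L$. A calm run updates finitely often, as $D$ is finite. So almost every run avoiding $\bot$ has a settled prefix. We can therefore enumerate settled runs until their continuations have probability above $p-\varepsilon$.

The certificate *passes* if the runs extending both a member of $G$ and an enumerated restless run have probability at most $\varepsilon$. A certificate valid for $L$ passes. If a certificate passes and $D\in\mathcal L$, then $(**)$ applies to $D$. To see this, note that almost every continuation of a run in $G$ with a wrong hypothesis extends no enumerated run, extends an enumerated restless one, or is unsuccessful. These events contribute at most $1-p+\varepsilon$, $\varepsilon$ and $1-p$.

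On content $D$, the set-driven learner enumerates certificates and refutations for $|D|$ steps. It takes the first certificate with content in $D$ for which it has found no refutation over $D\cup\{\#\}$. If there is one and it passes on $D$, the learner outputs $maj(G)$. Otherwise it outputs a canonical index for $D$.

Both outputs are correct when $D\in\mathcal L$. For infinite $L\in\mathcal L$, the learner converges to $maj(G)$ for the first certificate valid for $L$. □

Theorems 14 and 15 give the following dichotomy.

**Corollary 16.** *For a price function $g$, the following are equivalent:*

- *$g$ is divergent;*
- *the criteria $\langle p\rangle\mathbf{Priced}_g\mathbf{Ex}$, $0<p\le1$, are pairwise different;*
- *$\langle1\rangle\mathbf{Priced}_g\mathbf{Ex}\ne\mathbf{Priced}_g\mathbf{Ex}$.*

## 8 Conclusions

We determined the probabilistic and team hierarchies for iterative learning, bounded example memory, sublinear memory and all divergent prices. In each case the only inclusions between quotas come from following a random member of a team, copying and discarding members, and lowering the demanded success. Convergent prices and linear memory restore amplification.

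Three questions are left open. We do not know whether the derandomisation in Theorem 13 extends to all divergent prices, which oracles can replace $K$ there, or whether the constant $4/5$ in Theorem 15 can be lowered to $2/3$.
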